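\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{mathtools,amsfonts,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\TT}{\mathcal T}
\newcommand{\be}{\mathbf e}
\newcommand{\rate}{\mathfrak r_{N,M}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dd}{\,{\rm d}}

\title{Optimal estimation of the mean of random functions\\ observed along tracks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax rate for the mean of random functions on a $D$-dimensional torus when each realization is measured, with noise, only along its own $p$-dimensional track, such as a line or a planar section. The tracks have a known law, can start anywhere, do not return on themselves, and follow smooth vector fields of finite type. For sample paths of mean-square regularity $H$ and a mean of regularity $\alpha\geq H$, we obtain the pointwise minimax risk up to constants, at every point and for all sample sizes. Its exponent depends on $H$ and on the Lie brackets of the fields. With enough measurements per track, the parametric rate is attainable at a point if and only if $2H+p$ exceeds the homogeneous dimension of the fields there. In the plane, one straight segment per surface, drawn from two directions, suffices exactly when $H>1/2$. The optimal estimator is linear and multiscale. We also bound the integrated risk when the bracket ranks are constant, and construct confidence intervals of optimal length for known regularity.
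\end{abstract}

\section{Introduction}

Random surfaces and volumes are often measured by a moving instrument. A ship records the state of the ocean along its route, an altimeter along its ground track, and a profiling float along its ascent. A tissue sample is seen through one planar section. In each case the measurements on one realization may be very numerous, but they all lie on a set of volume zero.

\citet{KP2025}, motivated by oceanographic data, study the mean of random functions on a $D$-dimensional domain. With $N$ realizations, $M$ points on each, and a mean of regularity $\alpha$, their estimator has a quadratic risk of order
\begin{equation}\label{classical}
N^{-1}+(NM)^{-2\alpha/(2\alpha+D)} .
\end{equation}
The first term dominates in the \emph{dense regime}, where the mean is estimated at the same rate as from fully observed functions. Their design points are independent, so that a densely sampled realization is seen everywhere. We ask what replaces \eqref{classical} when the points of a realization lie on a track, and whether a dense regime still exists. One might expect that it does not, because a small window is crossed by only a small fraction of the tracks. We show that it can exist, and we characterize when it does.

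For curves, the rate \eqref{classical} and its optimality are due to \citet{CY2011}; see also \citet{ZW2016}. Later work covers the uniform norm on multivariate grids \citep{BHH2023}, unequal numbers of points \citep{CCV2024,GS2026}, sparse longitudinal designs \citep{PS2026}, and spatially dependent curves \citep{DH2026}. In these papers the design points of a realization range over the whole domain. The literature on partially observed functions \citep{K2015,LWZ2021} restricts them to fragments, but to fragments of positive measure. In classical clustered regression, using the within-cluster correlation improves the constant in the risk and leaves the rate unchanged \citep{LC2000,W2003}.

The usefulness of crossing tracks is well known in practice. It underlies crossover adjustment in marine surveys \citep{PF1984} and cross-linked scanning in cosmology \citep{T1997}. The closest statistical phenomenon we know of is due to \citet{HY2007}, who show that observations of derivatives can give parametric rates in nonparametric regression. To our knowledge, minimax rates for the mean under track designs were not previously available, even for straight lines in the plane. Our geometric tools come from the analysis of vector fields. The rescaling chart is that of \citet{NSW1985}, in the multi-parameter form of \citet{S2011} and \citet{SS2018}. The rank argument goes back to \citet{C1939} and \citet{Su1973}, and smoothing by iterated averages along curves appears in \citet{CNSW1999}. We prove the versions that we use.

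Section \ref{sec:setup} describes the model. The tracks have dimension $p$ and follow smooth vector fields, and their law is known. The Lie brackets of the fields attach to each point a list of \emph{weights}, whose sum $Q$ is the \emph{homogeneous dimension}. Section \ref{sec:repr} contains the main construction, which writes a local average of the mean exactly as a sum of contrasts along single tracks, at all scales. This gives an unbiased linear estimator of that average. In Section \ref{sec:risk} we prove that the estimator is minimax up to constants. If the sample paths have regularity $H\leq\alpha$, the pointwise risk has the order
\[
N^{-2\alpha/(2\alpha+d)}+(NM)^{-2\alpha/(2\alpha+D)},
\]
with an explicit logarithmic factor at finitely many values of $H$. The \emph{effective dimension} $d\in[0,D-p]$ is a piecewise linear function of $H$ determined by the weights. A dense regime exists if and only if $2H+p>Q$. Section \ref{sec:infer} gives confidence intervals and bands. The regularities are treated as known throughout. All proofs are in the Appendix.

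\section{The setup}\label{sec:setup}

Let $\TT=\RR^D/\mathbb Z^D$ be the unit cube with periodic boundary conditions. Let $X$ be a real-valued random function on $\TT$ with continuous sample paths and mean $\mu(x)=\EE[X(x)]$. We write $\langle f,g\rangle=\int_\TT fg$. The canonical basis vectors are $\be_1,\be_2,\dots$, and $B(\eta)$ is the open ball of radius $\eta$ centered at the origin of $\RR^D$. For $\beta>0$, $\beta^+$ is the smallest integer strictly larger than $\beta$. The flow of a vector field $F$ at time $t$ is $\exp(tF)$. Unless otherwise stated, the constants in $\lesssim$ and $\asymp$ depend only on the design law, including its vector fields, and on the parameters $\alpha,H,L$ introduced below.

\subsection{Data}

Fix $C^\infty$ vector fields $F_1,\dots,F_q$ on $\TT$, and write $z\cdot F=\sum_a z_aF_a$ for $z\in\RR^q$. A \emph{track} of dimension $p\in\{1,\dots,D\}$ is the random map
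\[
\gamma(s)=\exp\{(Us)\cdot F\}(S),\qquad s\in[0,1]^p .
\]
Here $S\in\TT$ is the starting point and the \emph{heading} $U$ is a $q\times p$ matrix with law $\nu$. Let $\mathcal U\subset\RR^q$ be the set of all columns of the matrices in the support of $\nu$. Constant fields give straight segments when $p=1$ and flat sections when $p=2$.

The $i$th realization $X_i$ is measured on its own track $\gamma_i$. We observe $(S_i,U_i)$, the times $\tau_{i,m}\in[0,1]^p$, and
\begin{equation}\label{model}
Y_{i,m}=X_i(T_{i,m})+\sigma(T_{i,m})e_{i,m},\qquad T_{i,m}=\gamma_i(\tau_{i,m}),\qquad 1\leq i\leq N,\ 1\leq m\leq M .
\end{equation}
For a word $I=(a_1,\dots,a_k)$ of length $|I|=k$, let $F_I=[F_{a_1},[F_{a_2},\dots,F_{a_k}]\cdots]$ be the iterated Lie bracket.

\medskip
\noindent\textbf{Assumptions.}
\begin{enumerate}[({H}1)]
\item The law of $(S,U)$ is known. The support of $\nu$ is compact and $\mathcal U$ spans $\RR^q$. Given $U$, the point $S$ has a density bounded between two positive constants.
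\item There is $c_0>0$ such that, for every $u$ in the support of $\nu$, the fields $(u\be_c)\cdot F$, $1\leq c\leq p$, commute, and
\[
\operatorname{dist}\big(\exp\{(us)\cdot F\}(y),\,y\big)\geq c_0|s|,\qquad y\in\TT,\ s\in[-1,1]^p .
\]
\item There is $\kappa\geq1$ such that each $F_I$ with $|I|=\kappa+1$ is a linear combination, with $C^\infty$ coefficients, of brackets of length at most $\kappa$.
\end{enumerate}

For $p=1$ the commutation requirement is void, and (H2) holds for all sufficiently short tracks of nowhere vanishing fields. Fields followed by different tracks need not commute. Condition (H3) says that the family is of \emph{finite type}. It holds, for instance, if the fields commute or if their brackets span $\RR^D$ at every point. The ranks of the brackets may vary from point to point.

\begin{definition}\label{def:holder}
Let $\beta,L>0$. A function $f$ from $\TT$ to a Banach space belongs to $\mathcal C^\beta(L)$ if, for each $h\in(0,1]$, there is a $\beta^+$ times continuously differentiable $f_h$ such that
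\[
\sup_y\|f(y)-f_h(y)\|\leq Lh^\beta\qquad\text{and}\qquad \max_{|k|\leq\beta^+}\sup_y\|\partial^kf_h(y)\|\leq Lh^{\beta-\beta^+}.
\]
\end{definition}

These are the H\"older--Zygmund classes. For non-integer $\beta$ they are the usual H\"older classes, up to a change of $L$.

\medskip
\noindent\textbf{Assumptions.}
\begin{enumerate}[({D}1)]
\item The $X_i$ are copies of $X$, the $(S_i,U_i)$ are copies of $(S,U)$, the $\tau_{i,m}$ are uniform on $[0,1]^p$, and the $e_{i,m}$ are copies of a centered variable $e$ of variance one. All these elements are independent.
\item For some $0<H\leq\alpha$, the map $y\mapsto X(y)\in L^2(\PP)$ belongs to $\mathcal C^H(L)$, the mean $\mu$ belongs to $\mathcal C^\alpha(L)$, and $0\leq\sigma\leq L$.
\end{enumerate}

For $H<1$, the condition on $X$ amounts to bounded second moments together with $\EE\{X(y)-X(y')\}^2\lesssim|y-y'|^{2H}$. Taking expectations shows that $\mu$ is always at least as regular as $X$, which is why we take $\alpha\geq H$. We denote by $\mathcal P$ the set of laws of the data satisfying (D1) and (D2), for a fixed design law. Assumptions (H1)--(H3) are in force in all statements below.

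\subsection{Brackets and reachable volumes}

For $x\in\TT$ and $0<b\leq h\leq1$, define
\begin{equation}\label{def:Lambda}
\Lambda_x(h,b)=\det\Big(b^2I_D+\sum_{1\leq|I|\leq\kappa}h^{2|I|}F_I(x)F_I(x)^\top\Big)^{1/2}.
\end{equation}
This measures the volume that can be reached from $x$ by following the fields for a time of order $h$ and moving freely over a distance of order $b$. Let $E_k(x)$ be the span of the vectors $F_I(x)$ with $|I|\leq k$. The \emph{weights} and the \emph{homogeneous dimension} at $x$ are
\[
w_l(x)=\min\{k\leq\kappa:\dim E_k(x)\geq l\},\quad 1\leq l\leq D,\qquad Q(x)=\sum_{l=1}^Dw_l(x),
\]
with $\min\emptyset=\infty$. When the weights are finite and constant, $Q$ is the Hausdorff dimension of $\TT$ for the Carnot--Carath\'eodory distance of the fields \citep{M1985}.

\begin{proposition}\label{prop:volume}
Uniformly in $x\in\TT$ and $0<b\leq h\leq h'\leq1$,
\begin{equation}\label{doubling}
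\frac{h'}{h}\lesssim\frac{\Lambda_x(h',b)}{\Lambda_x(h,b)}\leq\Big(\frac{h'}{h}\Big)^{\kappa D},\qquad \Lambda_x(b,b)\asymp b^D,\qquad \Lambda_x(1,b)\lesssim1 .
\end{equation}
Moreover, with the convention $h^\infty=0$,
\begin{equation}\label{box}
\Lambda_x(h,b)\asymp\prod_{l=1}^D\max\{b,h^{w_l(x)}\}.
\end{equation}
The constants in \eqref{box} may depend on $x$. They do not if the weights are constant on $\TT$.
\end{proposition}

\section{A multiscale approach to estimating local averages}\label{sec:repr}

A local average of $\mu$ at scale $b$ is usually estimated from the data in a window of that size. Only about $Nb^{D-p}$ tracks meet the window, and each carries a random level of order one. In contrast, a high-order difference at scale $h$ along a track has a random error of order $h^H$ only. We therefore use such differences to spread the averaging kernel, step by step, over a region that many tracks visit.

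\subsection{Spreading a kernel along the tracks}

\begin{definition}
A \emph{filter} at scale $h$ is an operator
\[
\Phi f(y)=\iint f\big(\exp\{th\,(u\be_c)\cdot F\}(y)\big)\,\varphi(t)\zeta(u)\dd t\,\nu({\rm d}u).
\]
Here $c\in\{1,\dots,p\}$, $\zeta$ is a bounded probability density with respect to $\nu$, and $\varphi$ is a smooth function supported in $[-1/3,1/3]$ with $\int\varphi=1$ and $\int t^k\varphi(t)\dd t=0$ for $1\leq k<\alpha^+$.
\end{definition}

\begin{proposition}\label{prop:repr}
There exist $\rho\in(0,1)$, an integer $n_0$, a finite list of triples $(c,\varphi,\zeta)$, and a smooth kernel $K$ supported in $B(1/2)$, with integral one and vanishing moments of orders $1,\dots,\alpha^+-1$, such that the following holds. Let $x\in\TT$ and $b\in(0,1]$. Put $h_j=\rho^j$ and $\Lambda_j=\Lambda_x(h_j,b)$, and let $J$ be the largest integer with $h_J\geq b$. There are functions $g_*$, $g_{j,l}$, and filters $\Phi_{j,l}$ at scale $h_j$ built from the list, such that for every continuous $f$,
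\begin{equation}\label{repr}
\int K(v)f(x+bv)\dd v=\langle g_*,f\rangle+\sum_{j=0}^J\sum_{l=1}^{n_j}\langle g_{j,l},\,f-\Phi_{j,l}f\rangle,\qquad n_j\leq n_0 .
\end{equation}
The support of $g_{j,l}$ has diameter $\lesssim h_j$, and
\begin{equation}\label{gbounds}
\|g_{j,l}\|_\infty\lesssim1/\Lambda_j,\qquad \|g_{j,l}\|_1\lesssim1 .
\end{equation}
The function $g_*$ satisfies the same bounds with $j=0$.
\end{proposition}

The identity \eqref{repr} is a telescoping sum. The substance of the proposition is that the constants in \eqref{gbounds} do not grow with the number of scales, although the filters are in general signed and do not commute.

\subsection{The estimator}

Let $\pi_u(s,\cdot)$ be the density of $\gamma(s)$ given $U=u$. By (H1), it is known and bounded between two positive constants. For a bounded function $g$, let
\[
\omega[g](s)=3^p\,\frac{g(\gamma(s))}{\pi_U(s,\gamma(s))}\quad\text{if } s\in[1/3,2/3]^p,\qquad \omega[g](s)=0\quad\text{otherwise}.
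\]
With $(c_{j,l},\varphi_{j,l},\zeta_{j,l})$ the triple defining $\Phi_{j,l}$, the weight function of a track is
\[
W(s)=\omega[g_*](s)+\sum_{j,l}\zeta_{j,l}(U)\Big\{\omega[g_{j,l}](s)-\int\omega[g_{j,l}](s-th_j\be_{c_{j,l}})\,\varphi_{j,l}(t)\dd t\Big\}.
\]
It vanishes outside $[0,1]^p$. Writing $W_i$ for the weight function of $\gamma_i$, we set
\begin{equation}\label{estimator}
\widehat\mu_b(x)=\frac1N\sum_{i=1}^N\xi_i,\qquad \xi_i=\frac1M\sum_{m=1}^MW_i(\tau_{i,m})Y_{i,m}.
\end{equation}
The weights involve neither the covariance of $X$ nor the function $\sigma$.

\begin{proposition}\label{prop:var}
For all laws in $\mathcal P$, all $x\in\TT$ and all $b\in(0,1]$, we have $\EE[\widehat\mu_b(x)]=\int K(v)\mu(x+bv)\dd v$, and
\[
|\EE[\widehat\mu_b(x)]-\mu(x)|\lesssim b^\alpha,\qquad \Var[\widehat\mu_b(x)]\lesssim\frac{V_x(b)}{N}+\frac{1}{NMb^D},
\]
where
\begin{equation}\label{def:V}
V_x(b)=1+\int_b^1\frac{h^{2H+p-1}}{\Lambda_x(h,b)}\dd h .
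\end{equation}
\end{proposition}

\section{Mean function estimation and minimax risk}\label{sec:risk}

Let $R_{N,M}(x)=\inf_{\widehat\mu}\sup_{\mathcal P}\EE\{\widehat\mu-\mu(x)\}^2$, where the infimum is over all estimators. Our main result is that Proposition \ref{prop:var} gives the exact order of this risk.

\begin{theorem}\label{thm:main}
Assume (H1)--(H3), and let $0<H\leq\alpha$. Uniformly in $x\in\TT$, $N\geq1$ and $M\geq1$,
\[
R_{N,M}(x)\asymp\rate(x):=\min_{0<b\leq1}\Big\{b^{2\alpha}+\frac{V_x(b)}{N}+\frac1{NMb^D}\Big\}.
\]
The upper bound is attained by \eqref{estimator}. The lower bound holds even if $X$ and $e$ are Gaussian, and the covariance of $X$ and the function $\sigma$ are known.
\end{theorem}

To make the rate explicit, define the \emph{effective dimension}
\begin{equation}\label{def:d}
d(x)=\max_{0\leq\theta\leq1}\mathfrak d_x(\theta),\qquad \mathfrak d_x(\theta)=\sum_{l=1}^D\min\{1,\theta w_l(x)\}-\theta(2H+p).
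\end{equation}
An infinite weight contributes $1$ to the sum, also at $\theta=0$. Let $\iota(x)=1$ if $2H+p=\sum_{l:\,w_l(x)\leq k}w_l(x)$ for some $k\leq\kappa$, and $\iota(x)=0$ otherwise.

\begin{corollary}\label{cor:rate}
Under the conditions of Theorem \ref{thm:main}, for $N\geq2$ and $M\geq1$,
\begin{equation}\label{explicit}
R_{N,M}(x)\asymp\left\{\frac{(\log N)^{\iota(x)}}{N}\right\}^{\frac{2\alpha}{2\alpha+d(x)}}+(NM)^{-\frac{2\alpha}{2\alpha+D}},
\end{equation}
with constants that may depend on $x$. In particular, as $N\to\infty$, we have $R_{N,M}(x)=O(N^{-1})$ if and only if
\[
2H+p>Q(x)\qquad\text{and}\qquad M\gtrsim N^{D/(2\alpha)} .
\]
\end{corollary}

\begin{remark}
The number of points needed for the dense regime is the same as in \eqref{classical}. The condition $2H+p>Q(x)$ is specific to tracks. When it fails, no number of measurements per track gives the parametric rate. For $p=D$ it always holds, and \eqref{explicit} reduces to \eqref{classical}.
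\end{remark}

The table gives some examples, with the fields multiplied by a constant small enough for (H2) to hold. In the last three rows $p=1$, and each track follows one of the two fields.

\begin{center}
\small
\begin{tabular}{llll}
\hline
Tracks & Weights & $d$ & Dense regime\\
\hline
Parallel $p$-planes, $p<D$ & $1$ ($p$ times), then $\infty$ & $D-p$ & never\\
$p$-planes jointly spanning $\RR^D$ & $(1,\dots,1)$ & $(D-p-2H)_+$ & $H>\frac{D-p}2$\\
$\partial_1$, $\partial_2$, with $D=3$ & $(1,1,\infty)$ & $\max(2-2H,1)$ & never\\
$\partial_1$, $\cos(2\pi x_1)\partial_2+\sin(2\pi x_1)\partial_3$ & $(1,1,2)$ & $\max(2-2H,\frac32-H,0)$ & $H>\frac32$\\
$\partial_1$, $\partial_1+\sin(2\pi x_1)\partial_2$, at $x_1=0$ & $(1,2)$ & $(1-H)_+$ & $H>1$\\
\hline
\end{tabular}
\end{center}

For segments in the plane and for planar sections of a volume, the threshold in the second row is the Brownian regularity $H=1/2$. At that value the first term of \eqref{explicit} is $(\log N)/N$. The third and fourth rows both offer two directions of travel at each point of a three-dimensional domain, and they differ only through the bracket. In the last row $D=2$, and the rate can deteriorate where the two families of tracks are tangent.

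\begin{remark}
By linear programming duality, $D-d$ is the largest value of $\sum_lz_l$ over $z\in[0,1]^D$ with $\sum_lw_lz_l\leq2H+p$. Thus $2H+p$ acts as a budget for removing dimensions from the problem, the $l$th dimension having the price $w_l$. The same piecewise linear function compares Euclidean and Carnot--Carath\'eodory dimensions of sets \citep{BTW2009}.
\end{remark}

We next consider the integrated risk.

\begin{theorem}\label{thm:L2}
Under the conditions of Theorem \ref{thm:main}, suppose that the weights are constant on $\TT$. Then, for $N\geq2$ and $M\geq1$,
\[
N^{-\frac{2\alpha}{2\alpha+d}}+(NM)^{-\frac{2\alpha}{2\alpha+D}}\ \lesssim\ \inf_{\widehat\mu}\sup_{\mathcal P}\EE\|\widehat\mu-\mu\|_2^2\ \lesssim\ \left\{\frac{(\log N)^{\iota}}{N}\right\}^{\frac{2\alpha}{2\alpha+d}}+(NM)^{-\frac{2\alpha}{2\alpha+D}} .
\]
\end{theorem}

The bounds match except at the finitely many values of $H$ for which $\iota=1$, where a logarithmic gap remains. The next result shows that the use of distant observations in \eqref{estimator} cannot be avoided.

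\begin{proposition}\label{prop:local}
Let $b\in(0,1]$. If an estimator uses the responses $Y_{i,m}$ only when $T_{i,m}$ is within distance $b$ of $x$, then its maximal quadratic risk for $\mu(x)$ over $\mathcal P$ is $\gtrsim\min\{1,(Nb^{D-p})^{-1}\}$.
\end{proposition}

For $p<D$, no estimator based on a shrinking window attains the parametric rate. Moreover, a smoother with window $b$ and worst-case bias of order $b^\alpha$ cannot improve on $N^{-2\alpha/(2\alpha+D-p)}$, which is the rate for parallel tracks.

\section{Inference}\label{sec:infer}

Since \eqref{estimator} is an average of independent terms, taking a median over groups gives non-asymptotic confidence sets under second moments alone. Let $\delta\in(0,1/3)$ and $k=\lceil8\log(1/\delta)\rceil\leq N$. Form $k$ disjoint groups of $\lfloor N/k\rfloor$ realizations. In each group, compute \eqref{estimator} with the bandwidth that attains $\rate(x)$, and let $\widetilde\mu(x)$ be a median of the $k$ results.

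\begin{corollary}\label{cor:CI}
Under the conditions of Theorem \ref{thm:main}, there is a constant $C$, depending only on the design law and on $\alpha,H,L$, with the following properties.
\begin{enumerate}[(a)]
\item The interval $\widetilde\mu(x)\pm C\{k\,\rate(x)\}^{1/2}$ has coverage at least $1-\delta$ over $\mathcal P$. Every interval with this coverage has expected length $\gtrsim\rate(x)^{1/2}$ under some law in $\mathcal P$.
\item If $N\geq C\log(N/\delta)$, there is a band with simultaneous coverage at least $1-\delta$ over $\mathcal P$ and half-width at most $C\{\log(N/\delta)\sup_x\rate(x)\}^{1/2}$.
\end{enumerate}
\end{corollary}

In the dense regime the usual Student interval is asymptotically exact, and the covariance function does not have to be estimated. Let $\widehat s^{\,2}$ be the empirical variance of $\xi_1,\dots,\xi_N$.

\begin{theorem}\label{thm:CLT}
Assume (H1)--(H3), (D1) and (D2), with $\sigma$ and the laws of $X$ and $e$ fixed. Suppose that $X$ belongs to $\mathcal C^H(L)$ as a map into $L^3(\PP)$, that $\Var[X(x)]>0$, and that $2H+p>Q(x)$. If $N\to\infty$, $Nb^{2\alpha}\to0$ and $Mb^D\to\infty$, then
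\[
\sqrt N\,\{\widehat\mu_b(x)-\mu(x)\}/\widehat s\ \longrightarrow\ \mathcal N(0,1)\quad\text{in distribution}.
\]
\end{theorem}

Such bandwidths exist whenever $M/N^{D/(2\alpha)}\to\infty$.

\appendix
\section{Proofs}

A linear change of basis in $\RR^q$ replaces the brackets of each length by constant combinations of brackets of the same length. It preserves (H3) and the weights, and changes $\Lambda_x$ by bounded factors. By (H1), we may therefore assume that $\be_1,\dots,\be_q\in\mathcal U$. Assumption (H2) implies that $|z\cdot F(y)|\geq c_0$ for $z\in\mathcal U$, and that
\begin{equation}\label{track}
\gamma(s+t\be_c)=\exp\{t(U\be_c)\cdot F\}(\gamma(s)),\qquad \operatorname{dist}(\gamma(s),\gamma(s'))\geq c_0|s-s'| .
\end{equation}
The identity holds on $\RR^p$, where $\gamma$ is defined by the same formula, and the inequality holds on $[0,1]^p$.

\begin{proof}[Proof of Proposition \ref{prop:volume}]
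Let $\mathsf M(h)$ be the sum in \eqref{def:Lambda}, and let $\theta=h'/h$. As quadratic forms, $\theta^2\mathsf M(h)\leq\mathsf M(h')\leq\theta^{2\kappa}\mathsf M(h)$. The upper bound on the ratio follows. The largest eigenvalue $\lambda$ of $\mathsf M(h)$ satisfies $\lambda\gtrsim h^2\geq b^2$, so the squared ratio is at least $(b^2+\theta^2\lambda)/(b^2+\lambda)\gtrsim\theta^2$. The other two bounds in \eqref{doubling} follow from $0\leq\mathsf M(h)\lesssim h^2I_D$.

Since $h\leq1$, we have $\mathsf M(h)\asymp\sum_{k\leq\kappa}h^{2k}\sum_{|I|\leq k}F_I(x)F_I(x)^\top$. The inner sum is comparable to the orthogonal projection onto $E_k(x)$. By continuity and compactness, the comparison is uniform in $x$ if $\dim E_k(x)$ is constant. In an orthonormal basis adapted to the nested spaces $E_k(x)$, we get $\mathsf M(h)\asymp\operatorname{diag}(h^{2w_l(x)})$, which gives \eqref{box}.
\end{proof}

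For $0<b\leq h\leq1$, consider the finite family of vector fields
\[
\mathcal Y_{h,b}=\{h^{|I|}F_I:1\leq|I|\leq\kappa\}\cup\{b\partial_1,\dots,b\partial_D\}.
\]
The pullback of a field $Y$ by a local diffeomorphism $\Xi$ is $\Xi^*Y=({\rm d}\Xi)^{-1}(Y\circ\Xi)$. The first lemma is a version of the scaling theorem of \citet{NSW1985} and \citet{S2011}. The injectivity argument follows \citet{SS2018}.

\begin{lemma}\label{lem:chart}
There is $\eta_0>0$ such that, for all $x\in\TT$ and $0<b\leq h\leq1$, there is a diffeomorphism $\Theta=\Theta_{x,h,b}$ from $B(\eta_0)$ onto an open subset of $\TT$ with the following properties, uniformly in $(x,h,b)$.
\begin{enumerate}[(i)]
\item The point $\Theta(z)$ is reached from $x$ by following fields of $\pm\mathcal Y_{h,b}$ for a total time $\sum_k|z_k|$. Moreover, $|\det{\rm d}\Theta|\asymp\Lambda_x(h,b)$.
\item The fields $\Theta^*Y$, $Y\in\mathcal Y_{h,b}$, are bounded together with their derivatives of each order.
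\item Among these fields there are $D$ whose values at the origin are $\be_1,\dots,\be_D$.
\end{enumerate}
\end{lemma}

\begin{proof}
Lift the fields to $\RR^D$ and list the elements of $\mathcal Y_{h,b}$ as $Y_1,Y_2,\dots$. We first claim that $[Y_k,Y_j]=\sum_lc_{kj}^lY_l$, where the $c_{kj}^l$ and all their derivatives are bounded uniformly in $h$ and $b$. By the Jacobi identity, $[F_I,F_{I'}]$ is a constant combination of brackets of length $|I|+|I'|$. By (H3) and induction, any bracket longer than $\kappa$ is a smooth combination of brackets of length at most $\kappa$, and the surplus powers of $h$ are at most one. Finally, $[Y,b\partial_l]=-b\,\partial_lY$ is a smooth combination of the fields $b\partial_k$. This proves the claim.

For each $k$, the fields $Z_j(t)=\exp(tY_k)^*Y_j$ solve the linear system
\[
\partial_tZ_j=\sum_l\{c_{kj}^l\circ\exp(tY_k)\}Z_l .
\]
Hence $Z_j(t)(y)=\sum_la_{jl}(t,y)Y_l(y)$. The matrix $a$ is the identity at $t=0$, and it has uniformly bounded derivatives in $(t,y)$ for $|t|\leq1$. The same then holds for pullbacks by compositions of at most $D$ such flows.

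Number the fields so that $\mathsf Y=(Y_1(x),\dots,Y_D(x))$ has the largest absolute determinant among all $D$-tuples. By the Cauchy--Binet formula, $|\det\mathsf Y|\asymp\Lambda_x(h,b)$. By Cramer's rule, the entries of $\mathsf Y^{-1}Y_l(x)$ are at most one in absolute value, for every $l$. Define
\[
\Xi^k_z=\exp(z_kY_k)\circ\dots\circ\exp(z_1Y_1),\qquad \Theta(z)=\Xi_z^D(x).
\]
Then $\partial_k\Theta(z)={\rm d}\Xi_z^D(x)\{(\Xi^k_z)^*Y_k\}(x)$ and $Y_j(\Theta(z))={\rm d}\Xi_z^D(x)\{(\Xi^D_z)^*Y_j\}(x)$. Consequently,
\[
{\rm d}\Theta(z)={\rm d}\Xi_z^D(x)\,\mathsf Y A(z),\qquad Y_j(\Theta(z))={\rm d}\Xi_z^D(x)\,\mathsf Y\beta_j(z),
\]
where $A$ and the $\beta_j$ are uniformly bounded with all their derivatives, $A(0)=I_D$, and $\beta_j(0)=\be_j$ for $j\leq D$. On a small ball, $\det A\asymp1$, $\det{\rm d}\Xi_z^D(x)\asymp1$, and $\widetilde Y_j:=\Theta^*Y_j=A^{-1}\beta_j$. This gives (i)--(iii).

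It remains to prove injectivity. Suppose that $\Theta(z)=\Theta(z')$ with $z,z'$ small. By (ii), (iii) and the inverse function theorem, $z'=\exp(\sum_{k\leq D}\lambda_k\widetilde Y_k)(z)$ for some $\lambda$ with $|\lambda|\lesssim|z-z'|$. Thus $Y=\sum_k\lambda_kY_k$ has an integral curve $y(t)$ with $y(0)=y(1)=\Theta(z)$. For small $\eta_0$, the Lipschitz constant of $Y$ is at most $1/2$. Since $\int_0^1y'=0$,
\[
\sup|y'|\leq\sup_{t,t'}|y'(t)-y'(t')|\leq\tfrac12\sup|y'| .
\]
Hence $y'=0$ and $\sum_k\lambda_k\widetilde Y_k(z)=0$. It follows that $\lambda=0$ and $z=z'$. For small $\eta_0$ the image of $\Theta$ has diameter less than $1/2$, so $\Theta$ is also injective into $\TT$.
\end{proof}

A \emph{move of duration $\vartheta$} is a finite composition of maps $\exp(tz\cdot F)$, with $z\in\mathcal U$, in which the absolute values of the times add up to at most $\vartheta$. An \emph{itinerary} is a word $(a_1,\dots,a_n)$ together with times $t^\circ\in\RR^n$.

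\begin{lemma}\label{lem:spread}
There are $\eta\in(0,1/4)$ and a finite set of itineraries, each with $\sum_l(|t_l^\circ|+\eta)\leq1/3$, such that for every $x$ and $0<b\leq h\leq1$ one of them has the following property. Let $k(v,t)$ be a $C^1$ function on $\RR^D\times\RR^n$ that vanishes unless $|v|\leq\eta$ and $\max_l|t_l-t_l^\circ|\leq\eta$. Let $z_l\in\mathcal U$ satisfy $|z_l-\be_{a_l}|\leq\eta$, and let $\Gamma$ be a move of duration $2\eta h$. Then the image of the measure $k(v,t)\dd v\dd t$ under
\begin{equation}\label{endpoint}
(v,t)\mapsto\exp(t_nh\,z_n\cdot F)\circ\dots\circ\exp(t_1h\,z_1\cdot F)\circ\Gamma(x+bv)
\end{equation}
has a density $f_\Gamma$, supported in $\Theta_{x,h,b}(B(\eta_0))$, with
\[
\|f_\Gamma\|_\infty\lesssim\|k\|_{C^1}/\Lambda_x(h,b).
\]
If $\Gamma$ has duration $\eta h$ and $\Gamma'$ has duration $\vartheta h$ with $\vartheta\leq\eta$, then
\[
\|f_{\Gamma\circ\Gamma'}-f_\Gamma\|_\infty\lesssim\vartheta\,\|k\|_{C^1}/\Lambda_x(h,b).
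\]
\end{lemma}

\begin{proof}
We work in the chart of Lemma \ref{lem:chart}, with $\widetilde F_a=\Theta^*(hF_a)$ and $\widetilde E_l=\Theta^*(b\partial_l)$. Pullbacks commute with brackets, so $\widetilde F_I=\Theta^*(h^{|I|}F_I)$. Let $\mathcal K$ be the set of all tuples $(\widetilde F,\widetilde E)$ of fields on $B(\eta_0)$ such that the $\widetilde F_I$, $|I|\leq\kappa$, and the $\widetilde E_l$ satisfy (ii) and (iii) of that lemma, with the same constants. By the Arzel\`a--Ascoli theorem, $\mathcal K$ is compact in the $C^\infty$ topology. By Gronwall's inequality, a composition of flows of bounded linear combinations of these fields, with small total time $\vartheta$, is within $O(\vartheta)$ of the identity in $C^3(B(\eta_0/2))$. This bound does not depend on the number of factors.

\emph{Step 1: a submersion.} Fix a tuple in $\mathcal K$ and a small $\eta_1\in(0,1/6)$. For an itinerary with $\sum_l|t_l|<\eta_1$, set
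\[
\Psi^l_t=\exp(t_l\widetilde F_{a_l})\circ\dots\circ\exp(t_1\widetilde F_{a_1}),\qquad G(v,t)=\Psi_t^n\big(\exp(v\cdot\widetilde E)(0)\big).
\]
The range of ${\rm d}G(0,t)$ is the image under ${\rm d}\Psi_t^n(0)$ of the space $\mathcal S$ spanned by the vectors $\widetilde E_1(0),\dots,\widetilde E_D(0)$ and $\{(\Psi^l_t)^*\widetilde F_{a_l}\}(0)$, $l\leq n$. Choose an itinerary, with times $t^\circ$, for which $\dim\mathcal S$ is maximal, and write $\Psi=\Psi^n_{t^\circ}$. Appending a word $I=(a'_1,\dots,a'_m)$ with small times $t'$ cannot enlarge $\mathcal S$. Therefore
\[
\big\{\Psi^*\exp(t_1'\widetilde F_{a_1'})^*\cdots\exp(t'_{m-1}\widetilde F_{a'_{m-1}})^*\widetilde F_{a'_m}\big\}(0)\in\mathcal S .
\]
Differentiating once in each of $t'_1,\dots,t'_{m-1}$ at zero gives $(\Psi^*\widetilde F_I)(0)\in\mathcal S$. For $|I|\leq\kappa$, this vector equals $\widetilde F_I(0)+O(\eta_1)$. By (iii), $\mathcal S=\RR^D$ if $\eta_1$ is small enough.

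Some $D\times D$ minor of ${\rm d}G(0,t^\circ)$ is therefore nonzero. With the same itinerary, this minor stays bounded away from zero on a neighborhood of the tuple in $\mathcal K$. A finite subcover of $\mathcal K$ gives the finite set of itineraries and a uniform lower bound on the minor.

\emph{Step 2: densities.} Let $G_\Gamma$ be the map \eqref{endpoint} read in the chart, noting that $x+bv=\Theta(\exp(v\cdot\widetilde E)(0))$. Append to $G$ and to $G_\Gamma$ the $n$ coordinates of $(v,t)$ that are not used by the minor. This gives maps $\widehat G$ and $\widehat G_\Gamma$ with values in $\RR^{D+n}$, and ${\rm d}\widehat G(0,t^\circ)$ has a uniformly bounded inverse.

Take an open ball centered at $(0,t^\circ)$, of radius $O(\eta)$, that contains the support of $k$. On this ball, $\widehat G_\Gamma$ has bounded second derivatives and ${\rm d}\widehat G_\Gamma={\rm d}\widehat G(0,t^\circ)+O(\eta)$. For small $\eta$, it is thus a diffeomorphism onto its image, with a uniformly Lipschitz inverse. The image of $k$ has the density $(k/|\det{\rm d}\widehat G_\Gamma|)\circ\widehat G_\Gamma^{-1}$, extended by zero, which is $\lesssim\|k\|_\infty$.

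The same is true of $(1-\theta)\widehat G_\Gamma+\theta\widehat G_{\Gamma\circ\Gamma'}$ for $0\leq\theta\leq1$. Its derivative in $\theta$ has $C^1$ norm $O(\vartheta)$. Since $k$ has compact support in the ball, the corresponding density is differentiable in $\theta$, with derivative $\lesssim\vartheta\|k\|_{C^1}$. To conclude, integrate out the $n$ appended coordinates, which range over a bounded set, and divide by $|\det{\rm d}\Theta|\asymp\Lambda_x(h,b)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:repr}]
Take $\eta$ and the itineraries from Lemma \ref{lem:spread}, and let $n_0$ be their maximal length. Choose $K$ supported in $B(\eta)$. For each leg $(a_l,t_l^\circ)$ of each itinerary, choose $\varphi$ supported in $[t_l^\circ-\eta,t_l^\circ+\eta]$. The moment conditions on $K$ and $\varphi$ can be met because monomials are linearly independent on any open set. Since $\be_{a_l}\in\mathcal U$, there is a column index $c$ such that $\{u:|u\be_c-\be_{a_l}|\leq\eta\}$ has positive $\nu$-measure. Let $\zeta$ be the normalized indicator of this set. Let $A\geq1$ be the largest value of $\prod_l\|\varphi_l\|_1$ over the itineraries, and put
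\[
\rho=\min\{\eta/2,\ 1/(2A)\}.
\]

At level $j$, let $\Phi_{j,1},\dots,\Phi_{j,n_j}$ be the filters at scale $h_j$ attached to the itinerary that Lemma \ref{lem:spread} provides for $(x,h_j,b)$. Start from the function $b^{-D}K((\cdot-x)/b)$. Apply the adjoints $\Phi_{J,1}^*,\dots,\Phi_{J,n_J}^*$ in this order, then those of level $J-1$, and so on down to level $0$. Let $g_{j,l}$ be the function to which $\Phi_{j,l}^*$ is applied, and let $g_*$ be the final function. Since $\langle g,f\rangle-\langle\Phi^*g,f\rangle=\langle g,f-\Phi f\rangle$, we obtain \eqref{repr}.

Let $G_j$ be the function obtained once level $j$ is complete. Each choice of times and headings at level $i$ defines a move $\Gamma_i$ of duration $h_i$. These choices are integrated against a signed measure of total mass one and total variation at most $A$. Set $\Gamma^{(j)}=\mathrm{id}$ and $\Gamma^{(i)}=\Gamma_{j+1}\circ\dots\circ\Gamma_i$ for $i>j$. All these moves have duration $2\rho h_j\leq\eta h_j$.

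Apply Lemma \ref{lem:spread} at scale $h_j$, with $k(v,t)=K(v)\prod_l\varphi_{j,l}(t_l)$. The function $G_j$ is the integral of $f_{\Gamma^{(J)}}$ over the headings of level $j$ and over the times and headings of levels $j+1,\dots,J$. Write
\[
f_{\Gamma^{(J)}}=f_{\rm id}+\sum_{i=j+1}^J\big(f_{\Gamma^{(i-1)}\circ\Gamma_i}-f_{\Gamma^{(i-1)}}\big).
\]
The term with index $i$ is $\lesssim\rho^{i-j}/\Lambda_j$. It does not depend on the levels $i+1,\dots,J$, whose measures integrate to one. Hence
\[
\|G_j\|_\infty\lesssim\frac1{\Lambda_j}\sum_{i\geq j}(A\rho)^{i-j}\leq\frac2{\Lambda_j}.
\]
The support of $G_j$ lies in $\Theta_{x,h_j,b}(B(\eta_0))$, whose volume is $\lesssim\Lambda_j$. Thus $\|G_j\|_1\lesssim1$. This proves the bounds for $g_*=G_0$.

Let $G_{J+1}$ denote the initial function, which satisfies $\|G_{J+1}\|_\infty\lesssim b^{-D}\asymp1/\Lambda_J$ and $\|G_{J+1}\|_1\lesssim1$. Each $g_{j,l}$ is obtained from $G_{j+1}$ by at most $n_0$ adjoint filters. These are uniformly bounded on $L^1$ and $L^\infty$, because the flows have bounded Jacobians. Since $\Lambda_{j+1}\asymp\Lambda_j$ for $j<J$, we get \eqref{gbounds}. Finally, the support of $g_{j,l}$ is within distance $\lesssim b+\sum_{i\geq j}h_i\lesssim h_j$ of $x$.
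\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:var}]
Put $v_j=h_j^{2H+p}/\Lambda_j$. We first note that
\begin{equation}\label{sum}
\sum_{j=0}^Jv_j\asymp V_x(b).
\end{equation}
Indeed, by \eqref{doubling}, $v_j$ is comparable to the part of the integral \eqref{def:V} over $[h_{j+1},h_j]$ when $j<J$, and $v_J$ bounds the part over $[b,h_J]$ up to a constant. Moreover $v_0\gtrsim1$. Finally, $v_J\asymp v_{J-1}$ if $J\geq1$, and $v_J\asymp1$ if $J=0$.

For a continuous $f$, let $\Delta_{j,l}f(s)=f(\gamma(s))-\int f(\gamma(s+th_j\be_{c_{j,l}}))\varphi_{j,l}(t)\dd t$. A change of variable gives
\begin{equation}\label{Wf}
\int W\,(f\circ\gamma)=\int\omega[g_*]\,(f\circ\gamma)+\sum_{j,l}\zeta_{j,l}(U)\int\omega[g_{j,l}]\,\Delta_{j,l}f .
\end{equation}
By \eqref{track} and the definition of $\omega$, the expectation of \eqref{Wf} is the right side of \eqref{repr}. Taking $f=\mu$ gives the expectation of $\widehat\mu_b(x)$. For the bias, write $\mu=\mu_b+(\mu-\mu_b)$ as in Definition \ref{def:holder}. The second part contributes $O(b^\alpha)$. By Taylor's formula and the moment conditions on $K$, the first contributes $O(b^{\alpha^+}b^{\alpha-\alpha^+})$.

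For the variance, write $\xi_1=\xi^\circ+\xi'$ with $\xi^\circ=\int W\,(X\circ\gamma)$. Given $X$ and the track, $\xi'$ is an average of $M$ independent centered terms. Since $\sigma$ and $\EE[X(y)^2]$ are bounded, $\EE[\xi'^2]\lesssim M^{-1}\EE\int W^2$. By \eqref{gbounds}, $\EE\int\omega[g_{j,l}]^2\lesssim\|g_{j,l}\|_2^2\lesssim1/\Lambda_j$, and similarly for $g_*$. Minkowski's inequality and \eqref{doubling} then give
\begin{equation}\label{noise}
\EE[\xi'^2]\lesssim\frac1M\Big(\sum_{j=0}^J\Lambda_j^{-1/2}\Big)^2\lesssim\frac1{M\Lambda_J}\lesssim\frac1{Mb^D}.
\end{equation}

Now fix the track, and let $X_{h_j}$ be the approximation of $X$ given by Definition \ref{def:holder}. The derivatives of order $H^+$ of $X_{h_j}\circ\gamma$ are $O(h_j^{H-H^+})$ in $L^2(\PP)$. Since $H^+\leq\alpha^+$, the argument used for the bias gives $\|\Delta_{j,l}X(s)\|_{L^2(\PP)}\lesssim h_j^H$. By \eqref{Wf},
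\begin{equation}\label{Aj}
\big(\EE[(\xi^\circ)^2\mid S,U]\big)^{1/2}\lesssim\sum_{j=0}^Jh_j^HA_j,\qquad A_j=\int_{[0,1]^p}\sum_l|g_{j,l}(\gamma(s))|\dd s,
\end{equation}
where $g_*$ is included in the sum defining $A_0$. The $L^1$ bound in \eqref{gbounds} gives $\EE[A_j]\lesssim1$. By \eqref{track}, the integrand of $A_j$ vanishes outside a set of measure $\lesssim h_j^p$, so $A_j\lesssim h_j^p/\Lambda_j$. Therefore
\[
\EE[(\xi^\circ)^2]\lesssim\sum_{j\leq i}h_j^Hh_i^H\,\EE[A_jA_i]\lesssim\sum_j\frac{h_j^{H+p}}{\Lambda_j}\sum_{i\geq j}h_i^H\lesssim\sum_jv_j .
\]
Together with \eqref{sum} and \eqref{noise}, this completes the proof.
\end{proof}

The lower bounds use bumps adapted to the same geometry. Let $\chi$ be a smooth function with compact support in $B(\eta_2)$, with $0\leq\chi\leq1$ and $\chi(0)=1$. For $0<b\leq h\leq1$, let $\psi_{x,h}=\chi\circ\Theta_{x,h,b}^{-1}$, extended by zero.

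\begin{lemma}\label{lem:bump}
If the constant $\eta_2\leq\eta_0/2$ is small enough, the following holds.
\begin{enumerate}[(a)]
\item For every multi-index $k$, $\|\partial^k\psi_{x,h}\|_\infty\lesssim b^{-|k|}$. Moreover, $\|\psi_{x,h}\|_2^2\asymp\Lambda_x(h,b)$.
\item The track meets the support of $\psi_{x,h}$ with probability $\lesssim\Lambda_x(h,b)/h^p$.
\item For each track there is a smooth function $\bar\psi$ that agrees with $\psi_{x,h}$ on the track, is supported in a ball of radius $h$, and satisfies $\|\partial^k\bar\psi\|_\infty\lesssim h^{-|k|}$ for every $k$. If the track misses the support of $\psi_{x,h}$, we can take $\bar\psi=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:chart}(ii), applying any fixed number of fields of $\mathcal Y_{h,b}$ to $\psi_{x,h}$ gives a uniformly bounded function. With the Jacobian bound, this proves (a). It also shows that $\|\partial^k(\psi_{x,h}\circ\gamma)\|_\infty\lesssim h^{-|k|}$ on $\RR^p$.

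Suppose that $y_0=\gamma(s_0)$ lies in the support, with $s_0\in[0,1]^p$. By Lemma \ref{lem:chart}(ii), $\gamma(s)$ stays in $\Theta(B(\eta_0))$ as long as $|s-s_0|$ is at most a small multiple of $h$. The set of such $s\in[0,1]^p$ has measure $\gtrsim h^p$. On the other hand, the expected measure of $\{s\in[0,1]^p:\gamma(s)\in\Theta(B(\eta_0))\}$ is $\lesssim\Lambda_x(h,b)$. Markov's inequality gives (b).

For (c), work in a lift near $y_0$ and let $\ell(y)={\rm d}\gamma(s_0)^\top(y-y_0)$. By (H2), the differential of $\ell\circ\gamma$ at $s_0$ is at least $c_0^2I_p$. Hence $\ell\circ\gamma$ is invertible on a ball of fixed radius $\epsilon_1$ around $s_0$, and its inverse has bounded derivatives. Take $\epsilon_1$ small enough that $\gamma$ moves by less than $1/4$ on this ball. For a small constant $\epsilon_2\leq\min(c_0\epsilon_1,1/4)$, the map $r=(\ell\circ\gamma)^{-1}\circ\ell$ is then defined within distance $\epsilon_2$ of $y_0$. By \eqref{track}, $r(\gamma(s))=s$ whenever $s\in[0,1]^p$ and $\gamma(s)$ is within that distance of $y_0$.

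Let $\chi_1$ be smooth, supported in $B(\epsilon_2)$, and equal to one on $B(\epsilon_2/2)$. By Lemma \ref{lem:chart}(i), the support of $\psi_{x,h}$ has diameter less than $\epsilon_2h/2$ if $\eta_2$ is small. The function
\[
\bar\psi(y)=\chi_1\{(y-y_0)/h\}\,(\psi_{x,h}\circ\gamma)(r(y))
\]
then has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The upper bound is Proposition \ref{prop:var}. We prove the lower bound in three steps.

\emph{Step 1: a Gaussian submodel.} Let $\sigma=L$, let $e$ be standard normal, and let $X=\mu+Z$. Here $Z$ is the centered stationary Gaussian field on $\TT$ whose Fourier coefficient at $\lambda\in\mathbb Z^D$ has variance $c(1+|\lambda|^2)^{-\beta}$, with $\beta=H+D/2$. It has a continuous version. Truncating its Fourier series at $|\lambda|\leq1/h$ shows that $Z\in\mathcal C^H(L/2)$ when $c$ is small. Suppose that
\begin{equation}\label{member}
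\|\partial^k\mu\|_\infty\lesssim\epsilon\,b^{\alpha-|k|},\qquad |k|\leq\alpha^+ .
\end{equation}
In Definition \ref{def:holder}, take $\mu_h=0$ for $h\geq b$ and $\mu_h=\mu$ for $h<b$. Since $H\leq\alpha$, this shows that $\mu\in\mathcal C^\alpha(L)\cap\mathcal C^H(L/2)$ for small $\epsilon$. The law $P_\mu$ of the data then belongs to $\mathcal P$.

\emph{Step 2: information bounds.} Given the design, the responses are Gaussian with covariance matrix at least $L^2$ times the identity. The design points have a bounded density, so
\begin{equation}\label{KL1}
\KL(P_{\mu+f},P_\mu)\lesssim NM\|f\|_2^2 .
\end{equation}
Now let $f=\sum_ja_j\psi_{x,h_j}$, for any scales $h_j\in[b,1]$ with $h_{j+1}\leq\rho h_j$. Given one track, $f$ can be replaced by $\bar f=\sum_ja_j\bar\psi_j$, with $\bar\psi_j$ from Lemma \ref{lem:bump}(c), without changing the law of the responses. By the Cameron--Martin formula and the data processing inequality, this track contributes at most a constant times
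\[
\|\bar f\|_\beta^2:=\sum_{\lambda}(1+|\lambda|^2)^\beta|\mathcal F\bar f(\lambda)|^2
\]
to the divergence, where $\mathcal F$ denotes Fourier coefficients. Fix an integer $n>\beta$. Lemma \ref{lem:bump}(c) and the summation of geometric series give, respectively,
\[
\sum_\lambda(1+h_j^2|\lambda|^2)^n|\mathcal F\bar\psi_j(\lambda)|^2\lesssim h_j^D,\qquad \sum_j\frac{h_j^{2\beta}}{(1+h_j^2|\lambda|^2)^n}\lesssim(1+|\lambda|^2)^{-\beta}.
\]
By the Cauchy--Schwarz inequality in $j$, we get $\|\bar f\|^2_\beta\lesssim\sum_ja_j^2h_j^{-2H}\mathbf 1\{\bar\psi_j\neq0\}$. Averaging over the tracks with Lemma \ref{lem:bump}(b) yields
\begin{equation}\label{KL2}
\KL(P_{\mu+f},P_\mu)\lesssim N\sum_ja_j^2\,\frac{\Lambda_x(h_j,b)}{h_j^{2H+p}} .
\end{equation}

\emph{Step 3: two hypotheses.} By continuity, there is $b\in(0,1]$ such that
\[
2b^{2\alpha}=\frac{V_x(b)}N+\frac1{NMb^D}.
\]
Then $\rate(x)\leq3b^{2\alpha}$, and one of the two terms on the right is at least $b^{2\alpha}$. If it is the second, take $f=\epsilon b^\alpha\psi_{x,b}$. By \eqref{KL1}, $\KL(P_f,P_0)\lesssim\epsilon^2$. If it is the first, take $h_j$ and $v_j$ as in \eqref{sum}, and
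\[
f=\epsilon b^\alpha\,\frac{\sum_{j=0}^Jv_j\psi_{x,h_j}}{\sum_{j=0}^Jv_j}.
\]
By \eqref{KL2} and \eqref{sum}, $\KL(P_f,P_0)\lesssim N\epsilon^2b^{2\alpha}/V_x(b)\leq\epsilon^2$.

In both cases $f(x)=\epsilon b^\alpha$, and $f$ satisfies \eqref{member} by Lemma \ref{lem:bump}(a). Fix $\epsilon$ small enough that, by Pinsker's inequality, the total variation distance between $P_f$ and $P_0$ is at most $1/6$. Le Cam's two-point bound \citep[Ch.~2]{Ts2009} gives
\[
R_{N,M}(x)\geq\frac{f(x)^2}{8}\Big(1-\frac16\Big)\gtrsim\rate(x).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rate}]
By \eqref{box} and the substitution $h=b^\theta$,
\[
V_x(b)\asymp1+\log(1/b)\int_0^1b^{-\mathfrak d_x(\theta)}\dd\theta .
\]
The function $\mathfrak d_x$ is concave and piecewise linear, with $\mathfrak d_x(0)\geq0$. Its slope on $(1/(k+1),1/k)$ is $\sum_{l:\,w_l\leq k}w_l-(2H+p)$. It therefore has a flat piece exactly when $\iota(x)=1$, and such a piece is at its maximum. Hence
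\[
V_x(b)\asymp b^{-d(x)}\{1+\log(1/b)\}^{\iota(x)},
\]
and minimizing over $b$ gives \eqref{explicit}. The first term of \eqref{explicit} is $O(N^{-1})$ exactly when $d(x)=\iota(x)=0$. This means that all the weights are finite and that the initial slope $Q(x)-2H-p$ is negative. The second term is $O(N^{-1})$ exactly when $M\gtrsim N^{D/(2\alpha)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:L2}]
Taking $h=|y-y'|^{1/\alpha^+}$ in Definition \ref{def:holder} gives
\begin{equation}\label{modulus}
|\mu(y)-\mu(y')|\lesssim|y-y'|^{\alpha/\alpha^+}.
\end{equation}
Estimate $\mu$ on a grid of mesh at most $N^{-\alpha^+/\alpha}$, and extend the estimate by the value at the nearest grid point. The upper bound follows because \eqref{box}, and hence \eqref{explicit}, is uniform in $x$.

For the lower bound, fix $b\leq h$ and let $\Lambda$ be the common order of the $\Lambda_x(h,b)$. Choose a maximal family of points $x_k$ for which the sets $O_{x_k}=\Theta_{x_k,h,b}(B(\eta_2))$ are disjoint. For any $y$, the set $O_y$ meets some $O_{x_k}$. By Lemma \ref{lem:chart}(i), $y$ is then reached from $x_k$ along fields of $\pm\mathcal Y_{h,b}$ in time at most $2D\eta_2$. If $\eta_2$ is small, Lemma \ref{lem:chart}(ii) gives $y\in\Theta_{x_k,h,b}(B(\eta_0))$. These larger sets thus cover $\TT$, and the number of points $x_k$ is $\gtrsim1/\Lambda$.

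Consider the means $\epsilon b^\alpha\sum_k\theta_k\psi_{x_k,h}$ with $\theta_k\in\{0,1\}$. They satisfy \eqref{member}, and each summand with $\theta_k=1$ has squared $L^2$ norm of order $\epsilon^2b^{2\alpha}\Lambda$. If the divergence between neighboring hypotheses is $\lesssim\epsilon^2$, Assouad's lemma \citep[Ch.~2]{Ts2009} gives an integrated risk $\gtrsim b^{2\alpha}$ for a small fixed $\epsilon$. By \eqref{KL1}, this condition holds for $h=b=(NM)^{-1/(2\alpha+D)}$. It also holds for $b=N^{-1/(2\alpha+d)}$ and $h=b^\theta$, with $\theta$ a maximizer in \eqref{def:d}. Indeed, in that case $h^{2H+p}/\Lambda\asymp b^{-d}$, and \eqref{KL2} applies with a single scale.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:local}]
Let $\sigma=0$, and let $X$ be constant on $\TT$, with a normal value of variance $L^2/4$ and mean $0$ or $a\leq L/2$. Only the tracks that meet the ball of radius $b$ around $x$ carry information. Such a track spends a set of times of measure $\gtrsim b^p$ in the ball of radius $2b$, so this event has probability $\lesssim b^{D-p}$. The divergence between the two laws of the available data is therefore $\lesssim Na^2b^{D-p}$. Take $a^2$ to be a small multiple of $\min\{1,(Nb^{D-p})^{-1}\}$ and apply the two-point bound.
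\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:CI}]
By Proposition \ref{prop:var}, each group estimate has mean squared error $\lesssim k\,\rate(x)$. For large $C$, it is within $C\{k\,\rate(x)\}^{1/2}$ of $\mu(x)$ with probability at least $3/4$. By Hoeffding's inequality, the median fails to be within this distance with probability at most $\exp(-k/8)\leq\delta$. Conversely, take the two hypotheses from the proof of Theorem \ref{thm:main}. Under $P_0$, an interval with coverage $1-\delta$ contains both $0$ and $f(x)$ with probability at least $1-2\delta-1/6\geq1/6$. This proves (a).

For (b), take a grid of mesh of order $N^{-\alpha^+/\alpha}$, which has polynomially many points. Apply (a) at each point, with $\delta$ divided by the number of points, and extend by the nearest grid point. By \eqref{modulus}, the additional error is $\lesssim N^{-1}\leq\rate(x)^{1/2}$.
\end{proof}

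\begin{proof}[Proof of Theorem \ref{thm:CLT}]
Write $\xi_i=\xi_i^\circ+\xi_i'$ as in the proof of Proposition \ref{prop:var}. By \eqref{noise}, $\EE[\xi_i'^2]\to0$. The centered terms $\xi_i'$ therefore change $\sqrt N\widehat\mu_b(x)$ and $\widehat s$ by $o_\PP(1)$. The bias is $o(N^{-1/2})$.

For $2<r\leq3$, the bound \eqref{Aj} holds with the conditional $L^r$ norm on the left. We have $\EE[A_j]\lesssim1$ and, by \eqref{box}, $A_j\lesssim h_j^{p-Q(x)}$. Thus
\[
\|\xi^\circ\|_{L^r(\PP)}\lesssim\sum_{j\geq0}h_j^{H-\{Q(x)-p\}(1-1/r)},
\]
and the series converges for $r$ close to $2$, because $2H>Q(x)-p$. Next, \eqref{Wf} and \eqref{repr} give $\EE[\xi^\circ\mid X]=\int K(v)X(x+bv)\dd v$, which converges to $X(x)$ in $L^2(\PP)$. Hence $\liminf\Var[\xi^\circ]\geq\Var[X(x)]>0$. Lyapunov's theorem applies to the $\xi_i^\circ$. The moment bound also shows that the ratio of their empirical variance to $\Var[\xi^\circ]$ tends to one in probability. Slutsky's lemma completes the proof.
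\end{proof}

\end{document}
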